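# Habit, instinctive drift and breaking even in associative learning without trial boundaries

Claude

*Autonomous unpublished manuscript*

**Keywords:** animal learning, conditioned reinforcement, misbehaviour, genetic predispositions, reinforcement learning

## Abstract

The chaining model of Enquist, Lind and Ghirlanda combines conditioned reinforcement with genetic predispositions, and its optimality was analysed for tasks that come to an end. Animals, however, are not told when a trial is over. Here we ask what the model learns if the task goes on for ever. We assume constant learning rates, zero initial values, and a finite task in which every policy visits all states, no state follows itself and no deterministic policy earns exactly zero. We prove that, with probability one, the animal either loses reward at a linear rate or freezes into a deterministic habit. Every profitable habit, however poor, has positive probability. We then let the learning rate $\alpha_w$ for conditioned values tend to zero, with all other parameters fixed. Predispositions now take control however weak they are. If every policy is profitable and each state has one most predisposed behaviour, these behaviours become the habit with probability tending to one. If following the predispositions loses reward and opposing them gains reward, the animal misbehaves just enough to cancel its income: with probability tending to one, its total net reward stays $O(1/\alpha_w)$ for a time $\exp(\Theta(1/\alpha_w))$.

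## 1. Introduction

Trained animals sometimes get worse with practice. Breland & Breland [1] described raccoons and pigs that learned to exchange tokens for food, and then spent more and more time rubbing or rooting the tokens. They called this *instinctive drift*. Enquist *et al.* [2] reproduced such misbehaviour in their chaining model, which has two ingredients. Conditioned reinforcement passes value from later states to earlier ones. Genetic predispositions give some behaviours a larger gain, $\beta$, in the decision rule. In their simulation of the raccoon, one gain was three times the others.

The optimality analysis in [2] assumes a terminal state whose value stays at zero. Nothing in the learning equations singles out such a state, and an animal that has finished one nut simply goes on to the next. What does chaining learn when nobody tells it that a trial is over?

We show that the two ingredients of the model then work against each other. A weighted mean of the conditioned values is exactly proportional to the total reward collected so far. Because predispositions multiply values, every reward strengthens every predisposition. For the tasks specified in §2.2, this leads to a classification of long-run outcomes (§3). When conditioned values are learned slowly, it also puts a ceiling on what learned behaviour can earn for an exponentially long time (§4).

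The learning equations are those of QV-learning [3], and were developed further as A-learning [4]. The guarantees we know for this and related algorithms concern a fixed policy, discounting or a terminal state [2,5,6]. Undiscounted values are well known to grow in unending tasks, and the usual response is to change the algorithm by subtracting an estimate of the reward rate [7,8]. We know of no previous classification of what the unchanged algorithm does, with or without predispositions.

Several of our ideas have precedents. Sums of values serve as bookkeeping devices in [7,9], and quadratic identities for temporal-difference learning appear in [10]. Dayan *et al.* [11] modelled misbehaviour as a Pavlovian response that grows with state value. Permanent fixation on one option is familiar from strongly reinforced random walks [12,13]. Our exponential estimates follow the drift method of [14].

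## 2. Chaining without trial boundaries

### 2.1. The model

There are $n$ states, each offering at most $m$ behaviours. Behaviour $B$ in state $S$ leads to $S'$ with probability $P(S'|S,B)$, and the animal receives the primary value $u_{S'}$. After every step it makes the updates

$$\Delta v_{S\to B}=\alpha_v\,(u_{S'}+w_{S'}-v_{S\to B}),\qquad \Delta w_S=\alpha_w\,(u_{S'}+w_{S'}-w_S),\tag{2.1}$$

where $0<\alpha_v\le1$ and $0<\alpha_w<1$. All values start at zero. Behaviours are chosen with probabilities

$$\Pr(S\to B)=\frac{\exp(\beta_{S,B}\,v_{S\to B})}{\sum_{B'}\exp(\beta_{S,B'}\,v_{S\to B'})},\qquad \beta_{S,B}>0.\tag{2.2}$$

We call $u_{S'}+w_{S'}$ the *target* of the step, and $\beta_{S,B}v_{S\to B}$ the *score* of a behaviour. We write $S_t$ for the state at time $t$, and $R_t=u_{S_1}+\dots+u_{S_t}$ for total net reward.

### 2.2. Tasks and policies

A *policy* $\sigma$ assigns one behaviour to each state. Throughout the paper we assume:

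1. Under every policy, every state can be reached from every other.
2. No state follows itself: $P(S|S,B)=0$.
3. The long-run reward per step of each policy, $g_\sigma$, is not zero.

A policy is *profitable* if $g_\sigma>0$ and *losing* if $g_\sigma<0$. The first two assumptions hold, for example, in the sequence task of [2, appendix A.2], provided random entry can place the animal in any state, including the rewarded one.

A behaviour is *instinctive* if it has the largest $\beta$ in its state, and *counter-instinctive* if it has the smallest. Ties are allowed. The same words apply to policies made up of such behaviours. We write $\varepsilon$ for the smallest positive difference between two $\beta$ values in the same state, with $\varepsilon=1$ if there is none.

### 2.3. Conditioned value records lifetime income

Give the current state weight $\omega_S=1-\alpha_w$, and all other states weight $\omega_S=1$. The mean conditioned value is

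$$W_t=\frac{\sum_S\omega_Sw_S}{n-\alpha_w}.\tag{2.3}$$

Before a step from $S$ to $S'$, these two states contribute $(1-\alpha_w)w_S+w_{S'}$ to the numerator. After it, they contribute

$$\big[(1-\alpha_w)w_S+\alpha_ww_{S'}+\alpha_wu_{S'}\big]+(1-\alpha_w)w_{S'}.$$

The difference is $\alpha_wu_{S'}$. Whatever the animal does, therefore,

$$W_t=\frac{\alpha_w}{n-\alpha_w}\,R_t.\tag{2.4}$$

Conditioned values stay close to $W_t$ (appendix A.2), and so do the values of behaviours in regular use. The score of such a behaviour is thus $\beta_{S,B}W_t$ plus a term of moderate size. What the animal has learned about the task lies in the second term, while the first grows with its income.

## 3. The long run: habit or loss

**Result 1.** *For any learning rates and $\beta$ values as in §2.1, with probability one exactly one of the following occurs.*

- *Habit: from some time on, the animal follows a single profitable policy $\sigma$, and $R_t/t\to g_\sigma$.*
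- *Loss: $\limsup R_t/t<0$, and all but $O(\log t)$ of the first $t$ choices are counter-instinctive.*

*Every profitable policy becomes the habit with positive probability. Loss has probability zero if all counter-instinctive policies are profitable, and positive probability if all are losing.*

When the $\beta$ values within each state are distinct, this is a complete list. The possible fates are the profitable policies, together with the counter-instinctive policy if it is losing. In particular, no animal remains both flexible and profitable for ever, although equation (2.2) never gives any behaviour probability zero.

Habits form because income raises the values of the behaviours in use and leaves the others behind. The chance of trying an unused behaviour then falls geometrically, so it may never be tried again. The harder part of the proof is to exclude an endless succession of partial habits, each interrupted by a behaviour whose value is out of date. We do so with a Lyapunov function that charges for outdated values (appendix A.4).

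## 4. Genetic predispositions and instinctive drift

Result 1 does not say which fate is likely, or how long it takes to arrive. We can say much more when conditioned values are learned slowly. In this section the task, $\alpha_v$ and the $\beta$ values are fixed, and the positive constants $K,K',c,C$ do not depend on $\alpha_w$.

### 4.1. A ceiling on income

Let $T$ be the first time at which $|W_t|\ge K$. By equation (2.4), total net reward before $T$ is at most $nK/\alpha_w$ in absolute value.

**Result 2.** *There are $K$ and $c$ such that, for all sufficiently small $\alpha_w$, the following hold outside an event of probability at most $e^{-c/\alpha_w}$.*

*(a) Suppose $T\le e^{c/\alpha_w}$. If $W_T\ge K$, then some instinctive policy is profitable. If $W_T\le-K$, then some counter-instinctive policy is losing.*

*(b) If $T\le e^{c/\alpha_w}$, $W_T\ge K$ and there is only one instinctive policy, then this policy becomes the habit.*

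*(c) If every policy is profitable and there is only one instinctive policy, then this policy becomes the habit.*

Part (c) holds even when the instinctive policy is the worst available. The proof gives $K\le C(1+1/\varepsilon)$, with $C$ depending only on the task and the largest $\beta$. Weakening the predispositions can thus raise the ceiling, but cannot remove it. Table 1 lists the alternatives.

**Table 1.** What can happen first, within $e^{c/\alpha_w}$ steps and outside the exceptional event, when the instinctive and counter-instinctive policies are unique. 'Breaking even' means that $|W_t|<K$ throughout, and 'deficit' that $W_t$ reaches $-K$.

| instinctive policy | counter-instinctive policy | possible outcomes |
|---|---|---|
| losing | profitable | breaking even |
| profitable | profitable | breaking even, or instinctive habit |
| losing | losing | breaking even, or deficit |
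| profitable | losing | any of the three |

### 4.2. Breaking even

The first row of the table describes ordinary misbehaviour, in which the predisposition is costly and resisting it pays.

**Result 3.** *Suppose all instinctive policies are losing and all counter-instinctive policies are profitable. For all sufficiently small $\alpha_w$, with probability at least $1-e^{-c/\alpha_w}$,*

$$|R_t|\le \frac{nK}{\alpha_w}\qquad\text{for all }t\le e^{c/\alpha_w}.\tag{4.1}$$

*The exponential scale is sharp, in that $\mathrm E\,T\le e^{C/\alpha_w}$. With probability one, the animal eventually adopts a profitable habit.*

Profit raises $W_t$ and thereby increases misbehaviour, while loss lowers $W_t$ and reduces it. This feedback holds the average reward rate near zero, no matter how much the optimal policy could earn.

### 4.3. Discounting

The effect survives mild discounting. Replace $w_{S'}$ by $\delta w_{S'}$ in both updates (2.1), where $\delta<1$.

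**Result 4.** *Under the hypotheses of result 3, there is a $K'$ such that, for all sufficiently small $\alpha_w$ and $1-\delta$, with probability at least $1-e^{-c/\alpha_w}$,*

$$\frac{|R_t|}{t}\le\frac{nK}{\alpha_wt}+K'(1-\delta)\qquad\text{for all }1\le t\le e^{c/\alpha_w}.\tag{4.2}$$

*The constants do not depend on $\delta$.*

Thus the bound on the reward rate becomes tighter as the animal becomes more far-sighted.

## 5. Application to misbehaviour

Consider a raccoon with three states: *Token*, *Food* and *Handling*. The last two always lead back to *Token*. In *Token*, the animal can deposit the token or rub it. Depositing leads to *Food* with probability $1-p$, and rubbing does so with probability $p$, where $0<p<1/2$. Otherwise the next state is *Handling*. Food has value $b>0$, and the other two states have value $-k<0$. Then

$$2g_{\rm deposit}=(1-p)(b+k)-2k,\qquad 2g_{\rm rub}=p(b+k)-2k.\tag{5.1}$$

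Let rubbing have the larger $\beta$, by any margin, and suppose $g_{\rm rub}<0<g_{\rm deposit}$. Let $\alpha_w\to0$, with $\alpha_wt\to\infty$ and $t\le e^{c/\alpha_w}$. Result 3 gives $R_t/t\to0$. By the martingale law of large numbers, the fraction of choices devoted to rubbing then converges in probability to the solution of $fg_{\rm rub}+(1-f)g_{\rm deposit}=0$, namely

$$f=\frac{(1-p)(b+k)-2k}{(1-2p)(b+k)}.\tag{5.2}$$

No learning parameter appears in this expression. With $b=2$, $k=0.2$ and $p=0.05$, the animal could earn $0.845$ per step. Instead it rubs on about $85\%$ of occasions and earns essentially nothing.

Equation (5.2) also says that better food causes more misbehaviour. Once $b$ is so large that rubbing is profitable, result 2(c) makes rubbing permanent with probability tending to one. If hunger raises the value of food, this agrees with the Brelands' report that greater deprivation aggravated the problem [1].

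## 6. Discussion

Removing trial boundaries changes what chaining does in three ways.

- *Success ends exploration:* an animal that keeps making a profit ends up with a fixed habit, which need not be a good one.
- *Weak predispositions matter:* under slow conditioned reinforcement, income amplifies them until they dominate choice or cancel further income.
- *Misbehaviour can be predicted from the task:* when the animal breaks even, the amount of misbehaviour in §5 depends only on rewards, costs and transition probabilities.

These results do not contradict the analysis of finite tasks in [2]. They show that its terminal state is a substantive biological assumption. An animal that uses equations (2.1) and (2.2) needs some way to control the overall level of conditioned value. Candidates are recognizing the end of an episode, discounting sufficiently, or subtracting the average reward [7,8].

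Our analysis has limits. It does not cover tasks in which the animal can avoid some states for ever, or in which a state follows itself. Results 2–4 require $\alpha_w$ to be small for a given $\alpha_v$, and make no claim about equal learning rates. We have also not determined which habit is most likely to follow a period of breaking even.

## Appendix A. Model analysis

### A.1. Preliminaries

Write $\alpha=\alpha_w$, and set

$$U=2\max_S|u_S|,\qquad \gamma=\min_\sigma|g_\sigma|>0,\qquad \beta_{\max}=\max_{S,B}\beta_{S,B}.$$

Let $\mathcal F_t$ be the history up to arrival in $S_t$. We assume $\alpha\le\bar\alpha<1$. Constants $c,C$ may change from line to line. They may depend on the task, the $\beta$ values, $\alpha_v$ and $\bar\alpha$, but not on $\alpha$ (except in A.5, where $\alpha$ is fixed).

Each $v$ is a weighted average of zero and past targets. All values are at most $Ut$ in absolute value at time $t$, and $|W_{t+1}-W_t|\le U$.

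We use Azuma's inequality, Lévy's zero–one law, and two facts about martingales $M_k$ with $M_0=0$ [15]. If the increments have bounded second moments, then $M_k/k\to0$ almost surely. For positive non-decreasing $b_k$,

$$\Pr(|M_k|\ge b_k\text{ for some }k)\le\sum_k\mathrm E(M_k-M_{k-1})^2/b_k^2.\tag{A 1}$$

A *menu* $\mathcal B$ assigns a non-empty set of behaviours to each state. Let $\overline g(\mathcal B)$ and $\underline g(\mathcal B)$ be the largest and smallest $g_\sigma$ among policies drawn from the menu. By assumption 1, the average-reward optimality equation has a solution [16, §8.4]. That is, there is a function $\psi$ with

$$\max_{B\in\mathcal B(S)}\sum_{S'}P(S'|S,B)\,[u_{S'}+\psi(S')]=\overline g(\mathcal B)+\psi(S).$$

There are finitely many menus. Hence one constant $\Psi\ge4U$ satisfies $\max\psi-\min\psi\le\Psi$ and, for all $S$ and $B$,

$$\sum_{S'}P(S'|S,B)\,[u_{S'}+\psi(S')]-\psi(S)\le\overline g(\mathcal B)+\Psi\,\mathbf 1\{B\notin\mathcal B(S)\}.\tag{A 2}$$

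Changing the sign of $u$ gives, with another $\psi$, the corresponding lower bound $\underline g(\mathcal B)-\Psi\mathbf 1\{B\notin\mathcal B(S)\}$.

Next, fix a state $S^*$. Starting from $\{S^*\}$, repeatedly add any state in which every behaviour can lead into the current set. All states are eventually added, since otherwise some policy would stay outside the set for ever. Thus $S^*$ is reached within $n$ steps with probability bounded below, however behaviours are chosen.

We can therefore fix an integer $L$, depending only on the task, such that $\gamma L\ge8\max(\Psi,1)$ and

$$\Pr(\text{every state occurs among }S_t,\dots,S_{t+L-1}\mid\mathcal F_t)\ge\tfrac12.\tag{A 3}$$

A *block* consists of $L$ consecutive steps, and *block times* are the multiples of $L$.

### A.2. The spread of conditioned values

Define $Y_t\ge0$ by $Y_t^2=\sum_S\omega_S(w_S-W_t)^2$. The target of step $t$ lies within $U+Y_t$ of $W_t$, and every $w_S$ lies within $Y_t/\sqrt{1-\alpha}$ of $W_t$. Put $\theta=1/(8UL)$.

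**Lemma 1.** *However behaviours are chosen, $Y_{t+1}\le Y_t+\alpha U$. There is a $Y_*$, depending only on the task and $\bar\alpha$, such that for $\theta'\in\{\theta,2\theta\}$,*

$$\mathrm E\big[e^{\theta'Y_{t+L}/\alpha}\mid\mathcal F_t\big]\le\tfrac34e^{\theta'Y_t/\alpha}+2e^{\theta'Y_*/\alpha}.\tag{A 4}$$

*Consequently, for all $t$ and $x\ge0$,*

$$\Pr(Y_t>Y_*+x)\le11e^{-\theta x/\alpha}.\tag{A 5}$$

*Proof.* Let $\Delta_s=w_{S_{s+1}}-w_{S_s}$, evaluated before step $s$. Without its reward, the step reduces $\sum\omega_S(w_S-a)^2$ by $\alpha(1-\alpha)\Delta_s^2$, for every $a$. The reward then moves one coordinate by at most $\alpha U$. Since $Y$ is the weighted distance from $w$ to the constant vectors,

$$Y_{s+1}\le\sqrt{Y_s^2-\alpha(1-\alpha)\Delta_s^2}+\alpha U.$$

Suppose the block starting at $t$ contains all states, and let $\Delta$ be the largest $|\Delta_s|$ in it. Each step changes one value by at most $\Delta+U$. Following the path through the block shows that, at time $t$, $\max w-\min w\le2L^2(\Delta+U)$. Hence

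$$\Delta\ge \frac{Y_t}{2L^2\sqrt n}-U.$$

If $Y_t\ge UL$, then $Y_s\le2Y_t$ throughout the block, and so

$$Y_{t+L}\le Y_t+\alpha UL-\alpha(1-\bar\alpha)\Delta^2/(4Y_t).$$

For a suitable $Y_*$, the right side is at most $Y_t-3\alpha/\theta$ whenever $Y_t\ge Y_*$. In that case (A 3) bounds the expected growth factor in (A 4) by $(e^{1/4}+e^{-3})/2<3/4$. If $Y_t<Y_*$, the second term of (A 4) suffices.

Iterating from $Y_0=0$ bounds the exponential moment by $8e^{\theta'Y_*/\alpha}$ at block times, and by $11e^{\theta'Y_*/\alpha}$ at all times. Markov's inequality gives (A 5). ∎

The proof uses nothing about the rewards except the bound $U$.

### A.3. Falling into a habit

**Lemma 2.** *Let $\sigma$ be profitable. Suppose that at a stopping time $t$ there are numbers $z,y$ such that, in every state $S$,*

$$w_S\ge z,\qquad v_{S\to\sigma(S)}\ge z,\qquad \beta_{S,B}v_{S\to B}\le\beta_{S,\sigma(S)}z+y\quad\text{for }B\ne\sigma(S).$$

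*Then, for every $x\ge1$, with conditional probability at least*

$$(1-Ce^{-cx})\exp\!\big(-C\alpha^{-1}e^{y+Cx}\big),\tag{A 6}$$

*the animal follows $\sigma$ for ever and $R_{t+s}-R_t\ge\gamma s/2-x$ for all $s$.*

*Proof.* We may assume $x$ is large, by increasing $C$. Consider a reference animal that starts in $S_t$ with zero values and is forced to follow $\sigma$. Mark its variables with hats, and put $a=\alpha g_\sigma/(n-\alpha)$, so that $\alpha\gamma/n\le a\le U$. Except with probability $Ce^{-cx}$, the following hold:

- $\hat R_s\ge g_\sigma s/2-x$ for all $s$, by (A 2) and Azuma's inequality;
- $\hat Y_s\le as/4+x$ for all $s$, by (A 5);
- for all $s\ge x$, every state is visited during $[s/2,s)$, by (A 3).

In each case the probability of failure at time $s$ decays exponentially in $s+x$, and we sum over $s$.

On this event, the target at step $s$ is at least $as/4-2x-U$. The latest target has weight $\alpha_v$ in $\hat v$. It follows that, for all $s$ and $S$,

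$$\hat v_{S\to\sigma(S)}(s)\ge c\alpha s-Cx.$$

The updates are increasing in the current values and commute with the addition of a constant. As long as the real animal follows $\sigma$ along the same path, therefore, $v_{S\to\sigma(S)}(t+s)\ge z+\hat v_{S\to\sigma(S)}(s)$. Its other scores do not change. Its probability of following $\sigma$ at step $t+s$ is thus at least

$$\big(1+me^{y+Cx-c\alpha s}\big)^{-1}\ge\exp\big(-me^{y+Cx-c\alpha s}\big).$$

Multiplying over $s$ and averaging over reference paths gives (A 6). ∎

### A.4. A Lyapunov function

We first choose constants, all independent of $\alpha$. Set

$$\eta=\frac{\gamma}{4nmU}\le1,\qquad Y'=Y_*+\frac{\log2}{\theta},\qquad Z_t=e^{\theta(Y_t-Y')/\alpha}.$$

By (A 4),

$$\mathrm E[Z_{t+L}-Z_t\mid\mathcal F_t]\le1-Z_t/4.\tag{A 7}$$

Choose $Y''>Y'$ such that $\tfrac14e^{\theta(y-Y')}\ge2+2UL+L(y+UL)$ for all $y\ge Y''$. Then put

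$$J=Y''+UL+U,\qquad A=\frac{2\Psi L}{\eta\alpha_v},\qquad D=J+A+UL+\frac{Y''}{\sqrt{1-\bar\alpha}}.$$

Finally, choose $D'$ such that $mLe^{4\beta_{\max}D-D'}\le\gamma/(8\Psi)$.

At a block time $t$, call a state–behaviour pair *fresh* if $|v_{S\to B}-W_t|\le D$, and *stale* otherwise. Call it a *contender* if its score is within $D'$ of the best score in its state. These labels stay fixed for the block. The time $t$ is *ripe* if $Y_t\le Y''$ and some profitable policy consists entirely of fresh contenders.

At a ripe time, lemma 2 applies with $z=W_t-D$ and $y=2\beta_{\max}D+D'$. Taking $x$ to be a large constant gives

$$\Pr\big(\text{habit starts at }t,\text{ and }R_{t+s}-R_t\ge\gamma s/2-C\text{ for all }s\mid\mathcal F_t\big)\ge e^{-C/\alpha}.\tag{A 8}$$

To measure outdated values, let $e_{S,B}=\max(|v_{S\to B}-W_t|-J,\,0)$ and define

$$\Pi_t=\eta A\sum_{S,B}\log(1+e_{S,B}/A),\qquad \Phi_t=R_t+\Pi_t+Z_t.$$

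Let $\chi_t$ indicate that $Y_t\le Y''$ and a stale pair is used during the block. Put

$$\xi_t=R_{t+L}-R_t+Z_{t+L}-Z_t+\frac{\gamma L}4-\Psi L\chi_t+L(Y_t+UL)\mathbf 1\{Y_t>Y''\}.$$

**Lemma 3.** *At every block time, $\Phi_{t+L}-\Phi_t\le\xi_t$ and*

$$\mathrm E[\xi_t\mid\mathcal F_t]\le-1+C\,\mathbf 1\{t\text{ is ripe}\}.\tag{A 9}$$

*Proof.* Split each step $s$ into the update of $v$, followed by the change in $W$. The second part raises $\Pi$ by at most $\eta nmU=\gamma/4$. By convexity, the first replaces the relevant $e$ by at most

$$(1-\alpha_v)e+\alpha_v\max(U+Y_s-J,\,0).$$

If $Y_t>Y''$, this raises $\Pi$ by at most $Y_t+UL$ per step. If $Y_t\le Y''$, the second term vanishes throughout the block, so the update cannot raise $\Pi$. In that case a stale pair has $e\ge A$ at its first use, and $\Pi$ falls by at least

$$\eta A\log\frac{A+e}{A+(1-\alpha_v)e}\ge\frac{\eta A\alpha_v}{2}=\Psi L.$$

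This proves the first assertion.

If $Y_t>Y''$, equation (A 9) follows from (A 7) and the choice of $Y''$. If $t$ is ripe, it holds for a large enough $C$. Suppose, then, that $Y_t\le Y''$ and $t$ is not ripe. Let $X$ be the event that the block uses a pair which is not a fresh contender. We claim that

$$\mathrm E[R_{t+L}-R_t\mid\mathcal F_t]\le-\gamma L+\Psi+\Psi L\Pr(X\mid\mathcal F_t).\tag{A 10}$$

If every state has a fresh contender, these form a menu with $\overline g\le-\gamma$, and summing (A 2) proves the claim. If some state has none, then $\Pr(X\mid\mathcal F_t)\ge1/2$ by (A 3). The claim then holds because $\Psi\ge4U$.

Until a stale pair is used, only fresh values change, and they remain within $D$ of $W_t$. No score has then moved by more than $2\beta_{\max}D$. At each such step, the probability of choosing a non-contender is at most $me^{4\beta_{\max}D-D'}$. Hence

$$\Pr(X\mid\mathcal F_t)\le\mathrm E[\chi_t\mid\mathcal F_t]+\gamma/(8\Psi).$$

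Together with (A 7) and (A 10), this gives

$$\mathrm E[\xi_t\mid\mathcal F_t]\le-\gamma L+\Psi+\frac{\gamma L}8+\frac{\gamma L}4+1\le-1.\qquad∎$$

### A.5. Proof of result 1

Here $\alpha$ is fixed. By (A 4) with $\theta'=2\theta$, both $Z_t$ and $\xi_t$ have bounded second moments. Almost surely, therefore, the martingale with increments $\xi_t-\mathrm E[\xi_t\mid\mathcal F_t]$ is $o(t)$. By the Borel–Cantelli lemma, $Z_t=o(t)$ and hence $Y_t=O(\log t)$. Also $\Pi_t=O(\log t)$, because all values are at most $Ut$.

**The two fates.** If infinitely many block times are ripe, (A 8) and Lévy's zero–one law show that a profitable habit forms almost surely. Its reward rate is $g_\sigma$, by (A 2) and the martingale law of large numbers.

If only finitely many are ripe, lemma 3 gives, uniformly in $s\le t$,

$$R_t-R_s\le-(t-s)/L+o(t).\tag{A 11}$$

Thus $\limsup R_t/t\le-1/L$, and eventually $W_t\le-ct$. Moreover, every past target is at least $W_t-o(t)$, so the same is true of every $v$ at time $t$.

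Choices with probability at most $t^{-2}$ occur only finitely often, again by the Borel–Cantelli lemma. Suppose that at a late time $t$ the animal chooses a behaviour $B$ whose gain exceeds the smallest gain $\beta^-$ in that state. Comparing scores gives

$$\beta_{S,B}v_{S\to B}\ge\beta^-(W_t-o(t))-2\log t,$$

and hence $v_{S\to B}-W_t\ge ct$. The target is $W_t+o(t)$, so the update lowers $v_{S\to B}$ by at least $c\alpha_vt/2$. Since $|v_{S\to B}|\le Ut$, this can happen only a bounded number of times between $t$ and $2t$. There are thus $O(\log t)$ such choices up to time $t$, which is the loss outcome.

**Which fates are possible.** Every profitable policy has positive probability, by lemma 2 at time zero with $z=y=0$. In the loss outcome, (A 2) gives $\liminf R_t/t\ge\underline g(\mathcal B^-)$ almost surely, where $\mathcal B^-$ is the counter-instinctive menu. Loss therefore has probability zero if all policies in that menu are profitable.

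Finally, suppose they are all losing. Fix one of them and a small $\rho>0$. Its reward rate is at most $-\gamma\le-1/L$. By the law of large numbers and (A 5), for every large block time $t_0$ there is a path following this policy on which $Y_{t_0}\le C$ and

$$R_{t_0}-R_s\le-(t_0-s)/L+\rho t_0,\qquad Y_s\le\rho t_0\qquad(s\le t_0).$$

The real animal takes this finite path with positive probability.

Given the path, (A 4) bounds the later second moments of $Z_t$ and $\xi_t$ uniformly in $t_0$. Apply (A 1) and Chebyshev's inequality. With conditional probability tending to one as $t_0\to\infty$, the martingale started at $t_0$, $Z_t$ and $Y_t$ are all at most $\rho t$ in absolute value for every $t\ge t_0$.

On this event, let $t\ge t_0$ be a block time with no ripe time in $[t_0,t)$. Then (A 11) holds with $6\rho t$ in place of $o(t)$. Hence $W_t\le-ct$ and every $v$ is at least $W_t-C\rho t$, with $c,C$ independent of $\rho$ for small $\rho$.

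The score of a fresh behaviour outside $\mathcal B^-$ then falls short of that of a counter-instinctive behaviour by at least

$$\varepsilon ct-\beta_{\max}(D+C\rho t).$$

This exceeds $D'$ if $\rho$ is small and $t_0$ is large. All fresh contenders therefore lie in $\mathcal B^-$, and $t$ is not ripe. By induction, no block time from $t_0$ on is ripe, so loss occurs. ∎

### A.6. Proof of result 2

Take $\bar\alpha=1/2$. A *window* consists of $\tau=\lceil1/\alpha\rceil$ consecutive steps. By equation (2.4), $W$ varies by at most $U$ within a window. Set

$$H=U+2(Y_*+1),\qquad H'=H+U+1,\qquad q=\gamma/(4\Psi)\le\tfrac12,$$

$$K_0=\frac{2\beta_{\max}H'+\log(m/q)}{\varepsilon},\qquad K=K_0+U+1,\qquad \pi_0=\frac{e^{-2\beta_{\max}(K+H)}}{2m}.$$

Consider the event $\mathcal E$ that the following hold up to time $2e^{c/\alpha}$.

(i) Always $Y_t\le Y_*+1$. In particular, targets and conditioned values lie within $H$ of $W_t$.

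(ii) If a behaviour has probability at least $\pi_0$ in its state throughout a window, it is used there at least $\pi_0\tau/(8L)$ times.

(iii) If the probability of choosing outside a menu $\mathcal B$ is at most $q$ throughout a window, the reward per step in that window lies between $\underline g(\mathcal B)-\gamma/2$ and $\overline g(\mathcal B)+\gamma/2$.

For any one time or window, each statement fails with probability at most $Ce^{-c_1/\alpha}$, for some $c_1>0$. For (i), this is (A 5). For (ii), equation (A 3) and Azuma's inequality give at least $\tau/(4L)$ visits to each state. A second application bounds the difference between actual and conditionally expected uses by $\pi_0\tau/(8L)$. For (iii), sum (A 2) over the window. Choices outside the menu contribute at most $\gamma\tau/4$. The end terms and the martingale contribute at most $\gamma\tau/8$ each, the latter by Azuma's inequality.

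A union bound, with $c\le c_1/3$, gives $\Pr(\mathcal E)\ge1-\tfrac12e^{-c/\alpha}$ for small $\alpha$. We now work on $\mathcal E$.

**Values are up to date until $T$.** Up to time $T$, all $|v|\le K+H$, so every behaviour has probability at least $\pi_0$. By (ii), a value's weight on its level one window earlier is at most

$$\lambda=(1-\alpha_v)^{\pi_0\tau/(8L)}.$$

For small $\alpha$ we have $2K\lambda\le1$. Targets from the last window lie within $H+U$ of $W_t$, while the earlier value lies within $2K+H+U$. Hence

$$|v_{S\to B}-W_t|\le H'\qquad(t\le T).\tag{A 12}$$

During the first window this holds directly, because values start at zero.

**Part (a).** Suppose $W_T\ge K$. Then $T>\tau$, and $W\ge K_0$ throughout the window ending at $T$. By (A 12), each choice in it is non-instinctive with probability at most

$$me^{2\beta_{\max}H'-\varepsilon K_0}=q.$$

The window has positive reward, because $W_T>W_{T-\tau}$. By (iii), the instinctive menu has $\overline g>-\gamma/2$, and therefore $\overline g>0$. The case $W_T\le-K$ is symmetric.

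**Part (b).** Let $\sigma$ be the instinctive policy, which is profitable by (a). We show by induction that, from time $T-\tau$ until time $2e^{c/\alpha}$,

$$W_t\ge K_0,\qquad v_{S\to\sigma(S)}\ge W_t-H',\qquad v_{S\to B}\le W_t+H'\quad\text{for all }S,B.\tag{A 13}$$

This is known up to $T$. Suppose it holds up to $t-1$, where $t>T$. Then the probability of departing from $\sigma$ has been at most $q$. By (iii), every window ending between $T$ and $t$ raises $W$ by at least $\gamma/(2n)$.

It follows that $W_t\ge K_0$, and that every earlier $W_s$ is at most $W_t+U$. The latter gives the upper bound on all $v$. By (ii), applied to the last window,

$$v_{S\to\sigma(S)}\ge W_t-U-H-\lambda(U+1)\ge W_t-H'.$$

This completes the induction.

After $O(1/\alpha)$ further windows, $W_t\ge1/\alpha$. For small $\alpha$, the hypotheses of lemma 2 then hold with $z=W_t-H'$ and $y=-\varepsilon/(2\alpha)$. Apply the lemma at the first time its hypotheses hold for this $\sigma$ and $y$, with $x=\varepsilon/(4C\alpha)$. Equation (A 6) shows that the animal follows $\sigma$ for ever, except with probability exponentially small in $1/\alpha$. Decreasing $c$ if necessary proves (b).

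**Part (c).** Apply (iii) to the menu of all behaviours. Every window raises $W$ by at least $\gamma/(2n)$, so $T=O(1/\alpha)$. Parts (a) and (b) now apply. ∎

### A.7. Proof of results 3 and 4

Under the hypotheses of result 3, result 2(a) excludes both ways of reaching $|W|\ge K$ by time $e^{c/\alpha}$. Equation (2.4) then gives (4.1). Eventual habit follows from result 1.

To bound $\mathrm E\,T$, note that $|R_t|\le nK/\alpha$ before $T$. By (A 8), each ripe time before $T$ has conditional probability at least $e^{-C/\alpha}$ of being followed by $T$ within $C/\alpha$ steps. Group ripe times into successive intervals of that length. This shows that their number $N$ before $T$ satisfies $\mathrm EN\le e^{C/\alpha}$, for a larger $C$.

Stop $\Phi$ at the first block time at or after $T$. Until then $\Phi_t\ge-nK/\alpha-UL$, and initially $\Phi_0\le1$. Lemma 3, optional stopping at bounded times and monotone convergence give

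$$\mathrm E\,T/L\le1+nK/\alpha+UL+C\,\mathrm EN\le e^{C/\alpha}.$$

This proves result 3.

For result 4, write the discounted target as $\tilde u+w_{S'}$, where $\tilde u=u_{S'}-(1-\delta)w_{S'}$. Consider first a modified process in which the subtracted term is clipped to $[-\gamma/4,\gamma/4]$. Then $|\tilde u|\le U$, so lemma 1 holds unchanged. Equation (2.4) holds with the sum of the $\tilde u$ in place of $R_t$.

Statement (iii) holds for $\tilde u$ with $3\gamma/4$ in place of $\gamma/2$, which is enough for the proof of result 2(a). On $\mathcal E$, therefore, $|W_t|<K$ and $|w_S|\le K+H$ up to time $e^{c/\alpha}$.

If $(1-\delta)(K+H)\le\gamma/4$, clipping never occurs during this period, so the modified and discounted processes coincide. Summing $u_{S'}=\tilde u+(1-\delta)w_{S'}$ gives (4.2), with $K'=K+H$. ∎
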